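# One Resource Suffices: Security Games with Surveillance Cost Are PSPACE-Hard under the Uniform Prior

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the security games of An, Brown, Vorobeychik and Tambe, a Bayesian attacker pays for each observation of the defender and chooses when to attack. Their exact algorithms take exponential time. We show that the obstacle is already present in the default setting of their experiments: one defender resource, no scheduling constraints, and a uniform prior. With $n$ targets and payoffs written in binary, deciding whether the attacker makes his first observation is PSPACE-complete, for games whose observation cost limits him to $2n^2$ observations. Backward induction solves these games in time $2^{O(n\log n)}$, up to a polynomial factor, and the Exponential Time Hypothesis rules out $2^{o(n)}$. Against an exactly optimal attacker, it is also PSPACE-hard to find a defender strategy within additive error 1 of optimal, even for zero-sum target payoffs in $[-10,10]$. The main step shows that *Deal or No Deal*, with all offers announced in advance, is PSPACE-complete.

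**Categories and Subject Descriptors:** I.2.11 [Artificial Intelligence]: Multiagent Systems

**General Terms:** Security, Theory

**Keywords:** Stackelberg Games, Surveillance, Optimal Stopping, Computational Complexity

## 1. INTRODUCTION

In a Stackelberg security game, a defender commits to a random allocation of resources and an attacker responds [8]. If the attacker knows the allocation probabilities and there is one resource, the optimal commitment can be found in polynomial time [5, 8]. Hardness arises in that model when resources are assigned to schedules covering several targets [10].

Real attackers have to learn these probabilities. An et al. [3] let the attacker make a fixed number of observations, and Blum et al. [4] bound what the defender loses in zero-sum games by ignoring this limitation. In the OPTS model of An, Brown, Vorobeychik and Tambe [2], the attacker pays for each observation and stops optimally. They bound the length of surveillance and solve the resulting MDP by backward induction. The MDP has exponentially many states, and their faster heuristic carries no guarantee. This leaves open whether a better exact method exists, at least for simple games.

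Earlier lower bounds do not answer the question. Games against nature [12] and partially observable MDPs [13] are PSPACE-hard, but there the decision maker chooses among actions that steer the process. Liu [11] proves PP-hardness of a single Bayesian decision when the signal is generated by a circuit given in the input. The closest result we know for pure stopping is by Teng and Yang [15], who prove #P-hardness for the prophet secretary problem, where values with given distributions arrive in random order. On the positive side, stopping values admit approximation schemes under suitable assumptions [6, 1]. Such schemes need not identify the optimal stopping rule, which is what the OPTS defender plays against.

In this paper, we study OPTS with one resource and the uniform prior. The attacker then faces a textbook problem. He pays to roll an $n$-sided die with unknown, uniformly distributed probabilities $\mathbf x$. Eventually he names a face $i$ and receives an affine function of $x_i$. The number $n$ determines the whole observation process, and he cannot influence it. A reduction can choose only two payoffs per target and the observation cost.

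Our contributions, all for payoffs in binary, are as follows. (1) We show that these games simulate Deal or No Deal with preannounced offers. (See [9] for a dynamic programming treatment of the game show.) (2) We prove that this card game is PSPACE-complete. (3) We deduce that the attacker's first decision is PSPACE-complete when the horizon bound of [2] is quadratic in $n$. Under the Exponential Time Hypothesis (ETH), the exponent of backward induction on these games is optimal up to a logarithmic factor. (4) We prove that approximating the best defense against an exactly optimal attacker is PSPACE-hard, even with constant additive error and zero-sum target payoffs.

## 2. OPTIMAL STOPPING SECURITY GAMES WITH ONE RESOURCE

We specialize the model of [2]. There are $n$ targets, and the defender covers target $i$ with probability $x_i$, where $\sum_i x_i=1$. An attack on $i$ gives the attacker $P_i^a$ if $i$ is covered and $R_i^a$ otherwise. The defender receives $R_i^d$ and $P_i^d$, respectively. Let $M_i=R_i^a-P_i^a$ and $M=\max_i M_i$.

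Each observation costs $\lambda>0$ and reveals an independent draw from $\mathbf x$. The attacker's prior on $\mathbf x$ is uniform, which is $\alpha=0$ in the notation of [2]. Suppose that he has made $\tau$ observations and has seen target $i$ covered $o_i$ times. His utility from attacking now and his optimal value are

$$W(\mathbf o)=\max_i\Big\{R_i^a-M_i\frac{1+o_i}{n+\tau}\Big\}-\lambda\tau,$$

$$V(\mathbf o)=\max\Big\{W(\mathbf o),\ \sum_i\frac{1+o_i}{n+\tau}\,V(\mathbf o\cup\{i\})\Big\}.$$

He attacks when indifferent, although our lower bounds do not depend on tie-breaking.

**DEFINITION 1.** *A game is* basic *if it has one resource, no scheduling constraints, the uniform prior, rational payoffs and cost given in binary, $R_i^a>0>P_i^a$ for all $i$, and $M/\lambda\le 2n^2$.*

The horizon bound of [2] gives the following upper bounds.

**PROPOSITION 2.** *In a basic game, the attacker's first decision can be computed in polynomial space. It can also be computed in time $2^{O(n\log n)}$ times a polynomial in the input length.*

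PROOF. One more observation raises the expected payoff of any target by at most $M/(n+\tau+1)$. Thus $W$ decreases along every path once $\tau\ge 2n^2$, and the attacker has stopped by then. The values up to this depth have a common denominator of polynomial length. Depth-first evaluation therefore uses polynomial space. Backward induction visits $\binom{2n^2+n}{n}$ states. □

## 3. ATTACKER'S DECISION PROBLEM AS A CARD GAME

**DEFINITION 3.** *A* deck game *consists of a set $D$ of $N\ge2$ cards with rational values $b_i$, and rational offers $\theta(r)$ for some sizes $r\in\{2,\dots,N\}$, including $r=N$. Cards are removed one at a time in uniformly random order, in view of the player. When $r$ cards remain and $\theta(r)$ exists, he may accept it and stop. If he accepts no offer, he receives the value of the last card.*

Let $v(S)$ be the optimal value when the set $S$ remains, and let $C(S)$ be the value of continuing. Then $v(\{i\})=b_i$ and

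$$C(S)=\frac1{|S|}\sum_{i\in S}v(S\setminus\{i\}),\qquad v(S)=\max\{\theta(|S|),C(S)\},$$

where a missing offer counts as $-\infty$.

Two facts let a basic game simulate a deck game. First, the net payoff of an unobserved target is strictly concave in time, so we can make it attractive only at chosen moments. Second, we can give the attacker his highest possible payoff whenever he observes anything other than a new card. His remaining problem then concerns sampling without replacement.

**LEMMA 4.** *From a deck game one can construct, in polynomial time, a basic game with $n=100N$ targets. These include a target for each card and a target $i_\tau$ for each offer $\theta(N-\tau)$, and the following hold.*

*(a) Suppose that the first $\tau$ observations are distinct card targets, that $S$ is the set of other cards, and that $\theta(|S|)$ exists. Then the best target is $i_\tau$, and the gain from observing again instead of attacking is a positive multiple of $C(S)-\theta(|S|)$.*

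*(b) An optimal attacker who makes at least one observation attacks an unobserved target other than $i_0$.*

*(c) $0.98M\le M_i\le M$ and $0<R_i^a\le 0.01M$ for all $i$.*

PROOF. Let $\lambda=1$ and $L=n+N$. Choose $H$ and $\eta>0$ so that $0<\eta(H-b)\le 1/(4L^2)$ whenever $b$ is a card value or an offer. Put

$$\mu_\tau=\prod_{t=\tau}^{N-2}\frac{N-t}{n+t}\le 1 .$$

Write $u_i(\tau)=R_i^a-M_i/(n+\tau)-\tau$ for the net payoff of target $i$ at time $\tau$ if it is still unobserved.

For card $i$, let $w_i=\eta(H-b_i)$, $M_i=L(L-1)(1+w_i)$ and $R_i^a=N+(L-1)(1+w_i)$. Then

$$u_i(\tau)=-\frac{(N-\tau)\,\big(N-1-\tau+w_i(L-1)\big)}{n+\tau}.$$

For $i=i_t$, let $w_i=\mu_t\eta(H-\theta(N-t))$, $M_i=(n+t)^2$ and $R_i^a=n+2t-w_i$. Then

$$u_i(\tau)=-w_i-\frac{(\tau-t)^2}{n+\tau}.$$

All other targets have the second form with $t=0$ and $w_i=1$. We have $n^2\le M_i\le L^2$ and $0<R_i^a\le1.02n$. Hence the game is basic and (c) holds.

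Call the following attacks *timely*:

- an unobserved card target $i$ at time $N-1$, with net payoff $-w_i$;
- an unobserved card target at time $N$, with net payoff $0$;
- an unobserved target $i_t$ at time $t$, with net payoff $-w_{i_t}$.

Every other attack pays at most $-1/(2L)$. For unobserved targets this follows from the two displays, because $k^2/(L+k)\ge1/(2L)$ for $k\ge1$. Observing a target only lowers its payoff, and at times $\tau\le N$ it does so by at least $n^2/L\ge1$.

Call an observation vector *clean* if it consists of distinct card targets. If a vector of length at most $N$ is not clean, some card target will still be unobserved at time $N$. Its value is therefore $0$. The clean vector of length $N$ has value at most $-1/(2L)$.

We claim that a clean vector of length $\tau<N$, with remaining cards $S$, has value $\mu_\tau\eta(v(S)-H)$. If $S=\{i\}$, continuing yields at most $-1/(2L(L-1))<-w_i$. So the attacker stops and the claim holds. For larger $S$, induction shows that continuing yields

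$$\frac1{n+\tau}\sum_{i\in S}\mu_{\tau+1}\eta\big(v(S\setminus\{i\})-H\big)=\mu_\tau\eta\big(C(S)-H\big)>-\frac1{2L}.$$

The only possible timely attack is on $i_\tau$, and it pays $\mu_\tau\eta(\theta(|S|)-H)$. This proves the claim and (a).

Optimal play visits only clean vectors of length below $N$ and other vectors of length at most $N$. All of them have value above $-1/(2L)$, so the eventual attack is timely. This proves (b). □

## 4. HARDNESS OF COMPUTING AN OPTIMAL ATTACKER POLICY

We now encode a quantified Boolean formula in a deck game. Three difficulties shape the construction.

First, the deck does not record the order of removals. We impose an order by placing blocks of cards at widely separated scales, as in standard reductions to Subset Sum.

Second, an offer is one number, yet it must serve as the right threshold for exponentially many assignments. We therefore store each bit as a choice between two triples of equal sum.

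Third, offers end only unlucky histories. Lucky histories that leave the intended order continue, and they reach the part of the game that reads the bits. We arrange for their contributions to be independent of the bits while the bits are being chosen, and to evaluate the formula afterwards.

### 4.1 Unambiguous Formulas

Consider a formula $Q_1z_1\cdots Q_qz_q\,(T_1\vee\dots\vee T_s)$, where $q,s\ge1$ and each term $T_i$ is a conjunction of one to three literals. Variables take values $+1$ (true) and $-1$ (false). Let $f_j(z_1,\dots,z_j)\in\{0,1\}$ be the truth value after the first $j$ variables are fixed.

The formula is *unambiguous* if $f_j(z,+1)+f_j(z,-1)\le1$ for every $z$ whenever $Q_j=\exists$. Put $g_j=0$ for $\exists$ and $g_j=1$ for $\forall$, and write $a^+=\max\{a,0\}$. An unambiguous formula satisfies

$$f_{j-1}(z)=\big(f_j(z,+1)+f_j(z,-1)-g_j\big)^+. \tag{1}$$

The following normal form uses only standard ideas.

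**LEMMA 5.** *Every prenex quantified Boolean formula can be converted in polynomial time into an equivalent unambiguous formula, with $q+s$ linear in the original number of variables and connectives.*

PROOF. Given $Q_1y_1\cdots Q_ky_k\,\varphi(y)$ over $\{0,1\}$, replace $Q_jy_j$ by $\exists u_j^0\,\exists u_j^1\,\forall y_j$. Let $e_0=1$ and $e_j=u_j^{y_j}$. The new matrix requires $e_k=\varphi(y)$ and, for each $j$, the equation $e_{j-1}=u_j^0\circ_j u_j^1$. Here $\circ_j$ is OR if $Q_j=\exists$ and AND otherwise.

By backward induction, the formula remaining after $j$ rounds is true exactly when the first $j$ equations hold and $e_j$ is the truth value of the original formula at $y_1,\dots,y_j$. In particular, $u_j^0$ and $u_j^1$ must be the truth values of the two original subformulas. Each existential variable thus has at most one successful value.

Finally, compute the matrix by a linear-size circuit of fan-in two. Following Tseitin [16], append a universal variable for each gate. The statement that some gate is wrong or the output is true is a disjunction of linearly many terms, each with at most three literals. □

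Fix an unambiguous formula and let $h=q+s+1$.

### 4.2 Cards and Offers

**Blocks.** The deck is the union of blocks $B_{-1},B_0,\dots,B_{h+1}$.

- $B_0$ contains one card.
- For $1\le j\le q$, the *variable block* $B_j$ contains six cards.
- For $q<k\le h+1$, the block $B_k$ contains one card, called *clock $k$*.
- $B_{-1}$ contains the *probes*. There is a probe $(\ell,k)$ for each clock $k$ and each of the two literals $\ell$ of every variable occurring in $T_{k-q-2}$, $T_{k-q-1}$ or $T_{k-q}$. Terms with an index outside $1,\dots,s$ are ignored.

There are between $2$ and $18s$ probes, so $N=O(q+s)$.

**Schedule.** Offers are made at size $N$, at size $3$, and at *checkpoints* $t=0,\dots,h$ with sizes $r_t$. Here $r_0=N-1$, $r_{t+1}=r_t-3$ for $t<q$, and $r_{t+1}=r_t-1$ for $t\ge q$. With $\rho=|B_{-1}|+3q$, we have $r_h=\rho+1>3$.

The *profile* of a set $S$ is $(|S\cap B_{-1}|,\dots,|S\cap B_{h+1}|)$. A set of size $r_t$ is *on schedule* if the removed cards are the card of $B_0$, three cards from each variable block $j\le t$, and all clocks $k\le t$. It is *ahead* if its profile is lexicographically smaller than the scheduled profile, and *behind* if its profile is larger.

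The first difference from the scheduled profile always has index at most $t$. Later removals only decrease counts, and they do not change the scheduled counts at these indices. Hence **a set that is ahead stays ahead**.

A set on schedule at checkpoint $t<h$ remains on schedule at $t+1$ with probability $p_t$, where $p_t=20/\binom{r_t}{3}$ for $t<q$ and $p_t=1/r_t$ for $t\ge q$. For $q\le t\le h$, define

$$\pi_t=\prod_{u=q}^{t-1}p_u,\qquad
\omega_t=\frac{\rho-2}{r_t\binom{r_t-1}{3}}\quad(t<h),\qquad
\omega_h=\frac1{\binom{r_h}{3}}.$$

**Coefficients.** For $1\le i\le s$, let $\Phi_{q+i}$ be the affine function on $\mathbb R^q$ whose value on $\{\pm1\}^q$ is one minus the number of false literals of $T_i$. Let $\Phi_{q-1}=\Phi_q=\Phi_h=0$. Put

$$F_t=\frac{\Phi_t-\Phi_{t-1}}{\pi_t\omega_t}\quad(q\le t\le h),\qquad F_{h+1}=0 .$$

For each clock $k$, let $a_{j,k}$ be the coefficient of the $j$th coordinate in $F_{k-1}-F_k$. It vanishes unless the two probes for variable $j$ and clock $k$ exist. By telescoping, for $q\le t\le h$,

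$$\sum_{k>t}a_{j,k}=\text{the $j$th coefficient of }F_t,\qquad\text{and}\qquad F_q=0. \tag{2}$$

For a probe $(\ell,k)$ of variable $j$, let $\gamma_{\ell,k}=|a_{j,k}|+\operatorname{sgn}(\ell)\,a_{j,k}\ge0$. Here $\operatorname{sgn}(\ell)$ is $+1$ for $z_j$ and $-1$ for $\neg z_j$.

**Card values.** Set

$$K=100N\cdot N!,\qquad \beta_j=-K^{h+2-j},\qquad \delta_j=K^{-j},\qquad
\varepsilon=\frac{\delta_{q+1}}{3/\pi_h+\sum\gamma_{\ell,k}} .$$

The card of $B_0$ has value $\beta_0$, and clock $k$ has value $\beta_k$. The cards of variable block $j$ have value $\beta_j$ plus the respective *offsets*

$$2\delta_j,\ -\delta_j,\ -\delta_j,\qquad -2\delta_j,\ \delta_j,\ \delta_j .$$

The card with offset $2\delta_j$ is the *marker* of $z_j$, and the card with offset $-2\delta_j$ is the marker of $\neg z_j$. A probe $(\ell,k)$ of variable $j$ has value

$$\beta_{-1}-\beta_j-\beta_k-\operatorname{sgn}(\ell)\,(2\delta_j-3\varepsilon\gamma_{\ell,k}).$$

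Probe values lie in $[\beta_{-1},\beta_{-1}+|\beta_0|]$. All other values lie in $[\beta_0,0]$.

The first three offsets sum to zero, as do the last three, and no other triple does. These two triples represent $z_j=+1$ and $z_j=-1$. For $z\in\{\pm1\}^{\min(t,q)}$, let $S_t(z)$ be the on-schedule set at checkpoint $t$ whose remaining triples represent $z$. We call these sets *valid*.

**Offers.** Let $\varepsilon_q=\varepsilon$ and $\varepsilon_t=\varepsilon_{t+1}/\binom{r_t}{3}$ for $t<q$. We want the gain from refusing the offer at $S_t(z)$ to be

$$d_t(z)=\begin{cases}
\varepsilon_t\big(f_{t+1}(z,+1)+f_{t+1}(z,-1)-g_{t+1}\big), & t<q,\\[4pt]
\dfrac{\varepsilon}{\pi_t}\Big(\max\limits_{t\le u\le h}\Phi_u(z)-\Phi_{t-1}(z)\Big), & t\ge q.
\end{cases}$$

Equation (1) and the definitions of $\Phi$ and $\varepsilon$ give

$$|d_t|\le\delta_{q+1}\ \text{ for all }t,\qquad d_t^+=\varepsilon_tf_t\ \text{ for }t\le q. \tag{3}$$

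Set $\theta(3)=\beta_{-1}/3$. Write $\theta_t$ for $\theta(r_t)$ and $\mathbf 1$ for the all-true assignment. Define $\theta_h,\dots,\theta_0$ in this order, and then $\theta(N)$, by

$$\theta_t=C(S_t(\mathbf 1))-d_t(\mathbf 1),\qquad
\theta(N)=C(D)-\frac{\varepsilon_0}{N}\Big(f_0-\frac12\Big). \tag{4}$$

This is well defined, since $C(S)$ depends only on offers at sizes below $|S|$. Although (4) mentions the truth values $f_t$, Lemma 10 will show that they cancel.

### 4.3 Sets That Leave the Schedule

We first analyze the last offer. The *type* of a triple $Y$ consists of its profile and the set of probes it contains. Let $Y_{\ell,k}$ consist of probe $(\ell,k)$, the marker of $\ell$, and clock $k$.

**LEMMA 6.** *For every triple $Y$,*

$$v(Y)=v^0(Y)+\varepsilon\sum_{(\ell,k)}\gamma_{\ell,k}\,\mathbb 1[Y=Y_{\ell,k}],$$

*where $v^0(Y)$ is either $\theta(3)$ or the mean of $Y$, and the choice depends only on the type of $Y$. If $Y$ has no probe, the choice is the mean.*

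PROOF. The value $v(Y)$ is the larger of the mean and $\beta_{-1}/3$. With no probe the mean is larger. With two or more probes the offer is larger.

Suppose that $Y$ has exactly one probe $(\ell,k)$, of variable $j$, and two cards from blocks $i$ and $i'$. The sum of $Y$ minus $\beta_{-1}$ differs by less than $1$ from $\beta_i+\beta_{i'}-\beta_j-\beta_k$. Unless $\{i,i'\}=\{j,k\}$, this last number is a nonzero integer, and its sign decides the choice.

In the remaining case, let $e$ be the offset of the card from $B_j$. The mean minus the offer is

$$\frac{e-2\operatorname{sgn}(\ell)\delta_j}{3}+\operatorname{sgn}(\ell)\,\varepsilon\gamma_{\ell,k},$$

and $3\varepsilon\gamma_{\ell,k}<\delta_j$. Take $v^0$ to be the offer if $\ell$ is positive and the mean if $\ell$ is negative. Then $v-v^0$ is $\varepsilon\gamma_{\ell,k}$ for the marker of $\ell$, and zero for the other five cards. □

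Next we show that the offers enforce the schedule.

**LEMMA 7.** *At checkpoint $t$, we have $C(S)>\theta_t$ if $S$ is ahead and $C(S)<\theta_t$ if $S$ is behind.*

PROOF. We use backward induction on $t$. By (3) and (4), $\theta_t$ is within $1$ of the continuation value of an on-schedule set. It therefore suffices to prove the following. If $S$ and $S'$ have size $r_t$, one of them is on schedule, and $S$ has the lexicographically larger profile, then $C(S')>C(S)+1$.

Note that $S$ contains all the probes. Let $j\le t$ be the first index at which the profiles differ, and let $G=|\beta_j|\ge K^2$. Choose a bijection $\phi:S\to S'$ as follows. It preserves each block before $j$, and fixes the probes if $j\ge0$. It maps $|S'\cap B_j|$ cards of $B_j$ into $B_j$. It maps all other cards into blocks after $j$. Under $\phi$, no card loses more than $2G/K$ in value. Some card $i\in B_j$ moves to a later block and gains at least $G/2$.

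Couple the removals from $S$ and $S'$ through $\phi$. After both players refuse the current offer, let the player at $S'$ copy the optimal decisions of the player at $S$ until three cards remain, and then play optimally. If they accept a checkpoint offer, their payoffs agree. Otherwise they reach triples $Y$ and $\phi(Y)$, and $v(\phi(Y))\ge v(Y)-2G/K$.

With probability at least $1/N!$, all probes other than $i$ are removed first and $i$ is last. On this event the player at $S$ is ahead at every later checkpoint, so by induction he refuses those offers. The triple $Y$ consists of $i$ and two non-probes, and $\phi(Y)$ has no probe.

- If $j\ge0$, both triples are worth their means, so the gain is at least $(G/2-4G/K)/3$.
- If $j=-1$, then $v(Y)\le-G/3+G/(3K)$ and $v(\phi(Y))\ge-G/K$.

In both cases the gain is at least $G/7$. Hence

$$C(S')-C(S)\ge\frac{G}{7\,N!}-\frac{2G}{K}>1.\qquad\square$$

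### 4.4 Sets That Follow the Schedule

For an on-schedule set $S$ at checkpoint $t$, put $\Delta_t(S)=C(S)-\theta_t$. For each variable $j$, define three statistics:

- $\sigma_j(S)$ is the sum of the offsets in $S\cap B_j$;
- $\nu_j(S)$ is the number of markers in $S\cap B_j$;
- $\xi_j(S)$ counts these markers with signs, $+1$ for that of $z_j$ and $-1$ for that of $\neg z_j$.

A function of $S$ is *neutral* if it is affine in $\nu_1,\dots,\nu_q$. At a fixed checkpoint, a neutral function takes the same value on all valid sets. For $t\ge q$ we have $\xi(S_t(z))=z$.

**LEMMA 8.** *There are constants $c_t$ and $\kappa_{t,j}\in[1/(3N!),1]$, and functions $J_t$, such that every on-schedule set $S$ at checkpoint $t$ satisfies*

$$\Delta_t(S)=c_t+\sum_{j=1}^q\kappa_{t,j}\sigma_j(S)+\varepsilon J_t(S)+p_t\,\mathbb E\big[\Delta_{t+1}(S')^+\big]. \tag{5}$$

*Here $S'$ is a uniformly random on-schedule subset of $S$ at checkpoint $t+1$, and the last term is absent for $t=h$. Moreover, $0\le\varepsilon J_t\le\delta_{q+1}$. For $t<q$, the function $J_t$ is neutral. For $t\ge q$, the function $\pi_tJ_t-(\Phi_t-\Phi_{t-1})(\xi)$ is neutral.*

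PROOF. Remove the cards of $S$ in random order, and let $Y$ be the last three. Let $A$ be the event that the set at the next checkpoint is ahead. For $t=h$, let $A$ be the sure event. By Lemma 7, a set that is behind accepts, and a set that is ahead refuses at all remaining checkpoints. Therefore

$$C(S)=\mathbb E[v(Y)\mathbb 1_A]+(1-\Pr A)\,\theta_{t+1}+p_t\,\mathbb E\big[\Delta_{t+1}(S')^+\big],$$

with only the first term present for $t=h$. We split $v(Y)$ using Lemma 6.

Any two on-schedule sets at checkpoint $t$ are related by a bijection that preserves blocks and fixes probes. Such bijections, including permutations of $S$ itself, preserve $A$ and the type of $Y$. Thus $\Pr A$ is constant, and

$$\mathbb E[v^0(Y)\mathbb 1_A]=\text{constant}+\sum_j\kappa_{t,j}\sigma_j(S),$$

where, for any $i\in S\cap B_j$,

$$\kappa_{t,j}=\tfrac13\Pr\big[A,\ i\in Y,\ \text{the type of $Y$ selects the mean}\big].$$

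This event contains an order with all probes first and $i$ last, which gives the lower bound on $\kappa_{t,j}$.

What remains is $\varepsilon J_t$, where

$$J_t(S)=\sum_{(\ell,k)}\gamma_{\ell,k}\Pr[A,\ Y=Y_{\ell,k}].$$

The bounds on $\varepsilon J_t$ follow from the choice of $\varepsilon$. Summing over the two literals of variable $j$ gives

$$\sum_\ell\gamma_{\ell,k}\,\mathbb 1[\text{the marker of $\ell$ is in }S]=a_{j,k}\,\xi_j+|a_{j,k}|\,\nu_j. \tag{6}$$

Let $t<q$. All clocks are present, and $A$ depends only on the counts in blocks $-1,\dots,t+1$. So, when the marker of $\ell$ is present, $\Pr[A,Y=Y_{\ell,k}]$ depends only on $t$ and $j$. The coefficient of $\xi_j$ in $J_t$ is then a multiple of $\sum_k a_{j,k}$, which is zero by (2).

Let $q\le t<h$. One card is removed before the next checkpoint, and $A$ occurs exactly when it is one of the $\rho$ probes and variable cards. If $Y_{\ell,k}\subseteq S$, two of those cards belong to $Y_{\ell,k}$, so $\Pr[A,Y=Y_{\ell,k}]=\omega_t$. The same identity holds for $t=h$. Clock $k$ is present exactly when $k>t$. Equations (6) and (2) now show that $J_t-\omega_tF_t(\xi)$ is neutral, as required. □

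Define $\bar\Delta_t$ by recursion (5), with the same constants but with $\bar\Delta_{t+1}$ in place of $\Delta_{t+1}^+$. It is affine in $\sigma$, $\nu$ and $\xi$. The key cancellation is that

$$\bar\Delta_t=\text{a linear function of }\sigma\ +\ \text{a neutral function},\qquad\text{for }t\le q. \tag{7}$$

To see this, note that the variable blocks do not change along the schedule from checkpoint $q$ onward. Up to neutral terms, the contributions of the $J_t$ to $\bar\Delta_q$ therefore sum to

$$\varepsilon\sum_{t=q}^h(\Phi_t-\Phi_{t-1})(\xi)=\varepsilon(\Phi_h-\Phi_{q-1})(\xi)=0 .$$

For $t<q$, the function $J_t$ is neutral, and averaging over $S'$ replaces the terms of block $t+1$ by a constant. This proves (7).

An on-schedule set that is not valid has a least index $j\le\min(t,q)$ with $\sigma_j\neq0$. We call the set *high at $j$* if $\sigma_j>0$, and *low at $j$* otherwise.

**LEMMA 9.** *At every checkpoint $t$:*

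*(a) $\Delta_t(S_t(z))=d_t(z)$ for all $z$;*

*(b) $\Delta_t(S)<0$ if $S$ is low;*

*(c) $0<\Delta_t(S)=\bar\Delta_t(S)\le5(h+1-t)\delta_j$ if $S$ is high at $j$.*

PROOF. We use backward induction on $t$. Terms involving checkpoint $t+1$ are absent when $t=h$.

By (4), statement (a) holds at $z=\mathbf 1$. It suffices to show that $\Delta_t(S_t(z))-d_t(z)$ does not depend on $z$.

For $t\ge q$, equation (5) shows that, up to a constant, $\Delta_t(S_t(z))$ equals

$$\frac{\varepsilon}{\pi_t}\Big(\Phi_t(z)-\Phi_{t-1}(z)+\big(\max_{t<u\le h}\Phi_u(z)-\Phi_t(z)\big)^+\Big)=d_t(z).$$

For $t<q$, the first three terms of (5) are independent of $z$. The last term is a sum over the twenty triples that can remain in $B_{t+1}$, each with weight $1/\binom{r_t}{3}$.

- A triple with negative offset sum gives a low set, which contributes zero.
- A triple with positive offset sum gives a high set, which contributes $\bar\Delta_{t+1}$. By (7), this is independent of $z$.
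- The two zero-sum triples together contribute $\varepsilon_t\big(f_{t+1}(z,+1)+f_{t+1}(z,-1)\big)$, by (3).

This proves (a).

Now evaluate (5) at a valid set. Its on-schedule successors are valid, low, or high at $t+1$. Using (3), the induction hypothesis and $h+1\le N$, we obtain

$$-(5N+2)\,\delta_{\min(t,q)+1}\le c_t\le\delta_{q+1}.$$

Let $S$ be low or high at $j$. Then $\delta_j\le|\sigma_j|\le4\delta_j$ and $\sum_{i>j}|\sigma_i|\le5\delta_{j+1}$. Every on-schedule successor of $S$ is also low, respectively high, at $j$.

If $S$ is low, the last term of (5) vanishes, and

$$\Delta_t(S)\le-\frac{\delta_j}{3N!}+7\delta_{j+1}<0.$$

If $S$ is high, then

$$\Delta_t(S)\ge\frac{\delta_j}{3N!}-(5N+7)\delta_{j+1}>0$$

and

$$\Delta_t(S)\le4\delta_j+7\delta_{j+1}+5(h-t)\delta_j\le5(h+1-t)\delta_j.$$

Finally, $\Delta_{t+1}^+=\bar\Delta_{t+1}$ on all on-schedule successors of a high set, so $\Delta_t(S)=\bar\Delta_t(S)$. □

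### 4.5 Computing the Offers

It remains to construct the deck without evaluating the formula.

**LEMMA 10.** *The card values and offers can be computed in polynomial time.*

PROOF. The card values and $\theta(3)$ are explicit and have polynomial length. Working backwards, we compute $\theta_t$ and then the coefficients of the affine function $\bar\Delta_t$.

For $t=h$, the value $C(S_h(\mathbf 1))$ is the average of $v$ over the triples of $S_h(\mathbf 1)$. For $t<h$, enumerate the at most $N^3$ successors $S'$ of $S_t(\mathbf 1)$ at the next checkpoint. By Lemmas 7 and 9, $v(S')$ equals

- $\theta_{t+1}$, if $S'$ is behind or low;
- the average of $v$ over the triples of $S'$, if $S'$ is ahead;
- $\theta_{t+1}+\bar\Delta_{t+1}(S')$, if $S'$ is high;
- $\theta_{t+1}+d_{t+1}^+$, if $S'$ is valid.

For $t\ge q$, all these quantities and $d_t(\mathbf 1)$ are directly computable. For $t<q$, the only unknown part of $C(S_t(\mathbf 1))$ is

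$$\varepsilon_t\big(f_{t+1}(\mathbf 1,+1)+f_{t+1}(\mathbf 1,-1)\big).$$

In (4), it cancels against the same term of $d_t(\mathbf 1)$. Likewise, the only unknown part of $C(D)$ is $\varepsilon_0f_0/N$, which cancels in $\theta(N)$.

Once $\theta_t$ is known, enumerating the at most $N^6$ pairs $(S',Y)$ gives $c_t$, the $\kappa_{t,j}$ and the coefficients of $J_t$. These determine $\bar\Delta_t$ from $\bar\Delta_{t+1}$. There are at most $N$ rounds. Each forms a bounded number of layers of linear combinations, with coefficients whose denominators divide $3\cdot N!$. Bit lengths therefore remain polynomial. □

By (4), $C(D)>\theta(N)$ if the formula is true, and $C(D)<\theta(N)$ if it is false. Deciding quantified Boolean formulas is PSPACE-complete [14], and a deck game can be evaluated depth-first in polynomial space. Lemmas 5 and 10 thus give the following theorem.

**THEOREM 11.** *With card values and offers in binary, deciding whether the player of a deck game strictly prefers to refuse the first offer is PSPACE-complete.*

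We now return to security games.

**THEOREM 12.** *Deciding whether the optimal attacker in a basic game makes at least one observation is PSPACE-complete. Under ETH, no algorithm decides it in time $2^{o(n)}$ times a polynomial in the input length.*

PROOF. Membership is Proposition 2. Hardness follows from Theorem 11 and Lemma 4(a) with $\tau=0$.

ETH implies that 3-SAT with $k$ clauses cannot be solved in time $2^{o(k)}$ [7]. Such an instance is a quantified formula of size $O(k)$. Our reductions turn it into a basic game with $n=100N=O(q+s)=O(k)$ targets. □

Hence, under ETH, no pruning rule or reformulation can improve the worst-case exponent $O(n\log n)$ of backward induction on basic games by more than a logarithmic factor.

## 5. HARDNESS OF THE OPTIMAL DEFENSE STRATEGY

The defender might hope to find a good strategy without solving the attacker's problem. We show that an approximately optimal strategy already reveals the attacker's first decision.

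Let $U^d(\mathbf x)$ be her expected payoff when observations are drawn from $\mathbf x$ and the attacker follows his optimal policy. Target payoffs are *zero-sum* if $R_i^d=-P_i^a$ and $P_i^d=-R_i^a$. As in [2], the observation costs are not paid to the defender.

**THEOREM 13.** *Consider basic games with zero-sum target payoffs in $[-10,10]$ and an exactly optimal attacker. It is PSPACE-hard to find $\mathbf x$ with $U^d(\mathbf x)\ge\max U^d-1$. It is also PSPACE-hard to estimate $\max U^d$ within additive error $1$.*

PROOF. Apply Lemma 4 to the deck of Section 4. Scale the payoffs and $\lambda$ so that $M=10$, which does not change the attacker's policy, and give the defender the zero-sum payoffs. An attack on $i$ is then worth $M_ix_i-R_i^a$ to her. Let

$$I(\mathbf x)=\sum_i x_i\,\Pr\nolimits_{\mathbf x}[i\text{ is attacked}].$$

Lemma 4(c) gives

$$9.8\,I(\mathbf x)-0.1\le U^d(\mathbf x)\le10\,I(\mathbf x).$$

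Suppose that the formula is false. The attacker attacks $i_0$ at once, so $I(\mathbf x)=x_{i_0}$ and $\max U^d\ge9.7$. Every strategy within $1$ of optimal has $x_{i_0}\ge0.87$.

Suppose that the formula is true. The attacker now observes at least once. Let the defender put probability $1/2$ on the target of one clock and $1/2$ on $i_1$. With probability $1/2$, the first observation is that clock. The remaining set is then behind, so by Lemmas 7 and 4(a) he attacks $i_1$. Thus $I\ge1/4$ for this strategy, and $\max U^d\ge2.35$. By Lemma 4(b) he never attacks $i_0$, so $I(\mathbf x)\le1-x_{i_0}$ for every $\mathbf x$. Every strategy within $1$ of optimal therefore has $x_{i_0}\le0.865$.

Comparing $x_{i_0}$ with $0.87$ decides the formula, which proves the first claim.

For the second claim, we show that $I(\mathbf x)\le1/2$ when the formula is true. This is immediate if all $x_i\le1/2$. Otherwise one target has coverage $a>1/2$. By Lemma 4(b), it is attacked only if it is not the first observation, an event of probability $1-a$. All other targets have coverage at most $1-a$, so $I(\mathbf x)\le2a(1-a)\le1/2$. The optimum is thus at most $5$ for true formulas and at least $9.7$ for false ones. □

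## 6. CONCLUSIONS

This paper establishes three limits on algorithms for security games with surveillance cost. They hold with one resource, no scheduling constraints, the uniform prior, a quadratic horizon and payoffs in binary. (1) The attacker's first decision is PSPACE-complete. (2) Under ETH, the exponent of backward induction is optimal up to a logarithmic factor. (3) Approximating the best defense against an exactly optimal attacker is PSPACE-hard, even with constant error and zero-sum target payoffs. The same games are solvable in polynomial time if the attacker knows the defender's strategy.

Our reduction uses exponentially small differences in the attacker's utility. It gives no lower bound for payoffs written in unary, or for attackers who tolerate an inverse-polynomial loss. We leave these cases open.

## 7. REFERENCES

[1] A. AmaniHamedani, A. Aouad, S. Işık, T. Kesselheim, and A. Saberi. Bayesian optimal stopping: Invincible prophets and achievable philosophers. arXiv:2611.26829, 2026.

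[2] B. An, M. Brown, Y. Vorobeychik, and M. Tambe. Security games with surveillance cost and optimal timing of attack execution. In *AAMAS*, 2013.

[3] B. An, D. Kempe, C. Kiekintveld, E. Shieh, S. Singh, M. Tambe, and Y. Vorobeychik. Security games with limited surveillance. In *AAAI*, pages 1241–1248, 2012.

[4] A. Blum, N. Haghtalab, and A. D. Procaccia. Lazy defenders are almost optimal against diligent attackers. In *AAAI*, 2014.

[5] V. Conitzer and T. Sandholm. Computing the optimal strategy to commit to. In *EC*, 2006.

[6] D. A. Goldberg and Y. Chen. Polynomial time algorithm for optimal stopping with fixed accuracy. arXiv:1807.02227, 2018.

[7] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4):512–530, 2001.

[8] C. Kiekintveld, M. Jain, J. Tsai, J. Pita, F. Ordóñez, and M. Tambe. Computing optimal randomized resource allocations for massive security games. In *AAMAS*, pages 689–696, 2009.

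[9] L. Korsos and N. G. Polson. Analyzing risky choices: Q-learning for Deal-No Deal. arXiv:1110.0883, 2011.

[10] D. Korzhyk, V. Conitzer, and R. Parr. Complexity of computing optimal Stackelberg strategies in security resource allocation games. In *AAAI*, pages 805–810, 2010.

[11] Y. Liu. On the complexity of Bayesian signal processing. arXiv:2608.29840, 2026.

[12] C. H. Papadimitriou. Games against nature. *Journal of Computer and System Sciences*, 31(2):288–301, 1985.

[13] C. H. Papadimitriou and J. N. Tsitsiklis. The complexity of Markov decision processes. *Mathematics of Operations Research*, 12(3):441–450, 1987.

[14] L. J. Stockmeyer and A. R. Meyer. Word problems requiring exponential time. In *STOC*, pages 1–9, 1973.

[15] Y. Teng and Z. Yang. Computational hardness of online stochastic matching. arXiv:2611.23157, 2026.

[16] G. S. Tseitin. On the complexity of derivation in propositional calculus. In *Studies in Constructive Mathematics and Mathematical Logic, Part II*, 1968.
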